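\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\begin{document}

\title{Mirror Descent converges linearly for relatively smooth and relatively strongly monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mirror Descent for relatively strongly monotone operators}
\institute{}
\maketitle

\begin{abstract}
Variational inequalities with relatively $L$-smooth and relatively $\mu$-strongly monotone operators are usually solved by Mirror Prox. We ask whether its extra step is needed for linear convergence, and prove that it is not. In every Bregman geometry, with constraints and a $\delta$-inexact oracle, plain Mirror Descent reaches accuracy $\varepsilon+O(\delta/\mu)$ in $O((1+L^2/\mu^2)\ln(1/\varepsilon))$ iterations. This is its tight Euclidean complexity. The usual one-step argument cannot give the result: unless the step size is exponentially small in $L/\mu$, a step may increase the Bregman distance to the solution.
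\end{abstract}

\section*{Introduction}

A three-point condition of relative smoothness for operators was introduced in \cite{Inex} and, under the name of relative Lipschitzness, in \cite{CST}. Titov \cite{Titov} combined an inexact form of it with relative strong monotonicity, and studied restarts of the Mirror Prox method \cite{Nem} on the resulting class. Variants of Mirror Prox without restarts solve such problems in $O((L/\mu)\ln(1/\varepsilon))$ iterations \cite{CST,Ablaev}; see also \cite{ZD,VB}. All these methods correct the basic mirror step, either by a second step or by extrapolation.

We ask what happens without the correction, that is, for Mirror Descent \cite{NY} itself. In a game, this is the process in which all players run online mirror descent independently. It converges linearly if the operator is the gradient of a relatively smooth and relatively strongly convex function \cite{LFN}. For other operators, the guarantees known to us rest on assumptions other than relative smoothness. Stonyakin et al.\ \cite{STMA} obtain the rate $O(1/N)$ for relatively bounded, relatively strongly monotone operators. B\`ui and Combettes \cite{BC} prove convergence under a Bregman analogue of cocoercivity, which covers the classical case of a strongly convex prox-function and an operator that is Lipschitz and strongly monotone in a norm.

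We prove that the conditions of \cite{Titov} alone give the Euclidean complexity of Mirror Descent, up to an absolute constant (Theorem~\ref{th:main}). Without strong monotonicity they give the rate $O(1/\sqrt N)$ (Theorem~\ref{th:mon}). We then construct planar problems on which the distance to the solution does not decrease monotonically (Theorem~\ref{th:ex}). On these problems the condition of \cite{BC} allows only steps that are exponentially small in $L/\mu$, while ours are of order $\mu/L^2$. Our proof treats long blocks of iterations by repeated bisection, an idea borrowed from Young integration and the sewing lemma \cite{Young,FP}.

Let $X$ be a convex compact subset of a finite-dimensional space $E$. Fix a convex, continuously differentiable prox-function $d$ on $X$, with Bregman distance
$$
V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle .
$$
No norm and no strong convexity of $d$ will be needed. As in \cite{Titov}, an operator $g:X\to E^*$ is accessed through an operator $g_\delta$, where $\delta\ge0$, with the following properties for some $\mu\geq0$, $L>0$ and all $x,y,z\in X$.
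\begin{enumerate}
\item Inexactness
\begin{equation}\label{eq1}
\langle g(y),x-y\rangle\le\langle g_\delta(y),x-y\rangle+\delta .
\end{equation}
\item Relative strong monotonicity
\begin{equation}\label{eq2}
\langle g_\delta(x)-g_\delta(y),x-y\rangle\ge\mu V(x,y)-\delta .
\end{equation}
\item Relative smoothness
\begin{equation}\label{eq3}
\langle g_\delta(y)-g_\delta(z),x-z\rangle\le LV(x,z)+LV(z,y)+\delta .
\end{equation}
\end{enumerate}
To obtain the faster rate for gradients from the same theorem, we work with a more general form of the third property. We assume that $g_\delta=\nabla f+h$, where $f$ is differentiable and, for some $M\ge0$ and all $x,y,z\in X$,
\begin{gather}
0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le MV(x,y),\label{eq:f}\\
\langle h(x)-h(y),x-y\rangle\ge-\delta,\label{eq:hmon}\\
\langle h(y)-h(z),x-z\rangle\le LV(x,z)+LV(z,y)+\delta .\label{eq:h}
\end{gather}
The class \eqref{eq1}--\eqref{eq3} is the case $f=0$, $M=0$, $h=g_\delta$. From now on \eqref{eq1}, \eqref{eq2} and \eqref{eq:f}--\eqref{eq:h} are in force.

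\begin{definition}[Variational inequality]
A point $x_*\in X$ is a weak (Minty) solution if $\langle g(x),x_*-x\rangle\le0$ for all $x\in X$. It is a strong solution if
\begin{equation}\label{VI}
\langle g(x_*),x-x_*\rangle\ge0\quad\forall x\in X .
\end{equation}
\end{definition}
Below, $x_*$ denotes a strong solution. If $g$ is continuous, then one exists, and every weak solution is strong.

\begin{algorithm}[h!]
\caption{Mirror Descent}\label{Alg:MD}
\begin{algorithmic}[1]
\REQUIRE $z_0\in X$, step size $\eta>0$, number of iterations $N$.
\FOR{$k=0,\dots,N-1$}
\STATE Choose $z_{k+1}\in\arg\min\limits_{x\in X}\{\eta\langle g_\delta(z_k),x\rangle+V(x,z_k)\}$.
\ENDFOR
\ENSURE $z_N$.
\end{algorithmic}
\end{algorithm}

The Euclidean analysis of Algorithm~\ref{Alg:MD} uses the bound
$$
\langle g(z_k)-g(z_{k+1}),x_*-z_{k+1}\rangle\le\eta L^2V(x_*,z_{k+1})+\eta^{-1}V(z_{k+1},z_k).
$$
For small $\eta$, strong monotonicity absorbs the first term on the right. Condition \eqref{eq3} provides only the equal weights $L$ and $L$, and the term $LV(x_*,z_{k+1})$ is too large to be absorbed. We shall show that a term of this size has to be paid only once in a block of about $1/(\eta L)$ iterations.

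Define
$$
P(x,y)=f(x)-f(y)+\langle h(y),x-y\rangle .
$$
Convexity of $f$ and \eqref{eq:hmon} give
\begin{equation}\label{eq:P}
\langle g_\delta(y),x-y\rangle\le P(x,y),\qquad P(x,y)+P(y,x)\le\delta .
\end{equation}
The failure of $P$ to be additive is a discrete circulation of $h$ around a triangle; a link between relative Lipschitzness and such circulations is also noted in \cite{VB}. Condition \eqref{eq:h} bounds it from one side. The first lemma bounds it from the other side as well, with the arguments of $V$ in the same order. This order matters, because along a trajectory we shall control $V(z_i,z_j)$ only for $i<j$.

\begin{lemma}\label{lem:triangle}
For all $x,y,z\in X$,
\begin{align}
P(x,z)&\le P(x,y)+P(y,z)+L\bigl(V(x,y)+V(y,z)\bigr)+\delta,\label{eq:sub}\\
P(x,z)&\ge P(x,y)+P(y,z)-L\bigl(V(x,y)+V(y,z)+V(x,z)\bigr)-4\delta.\label{eq:super}
\end{align}
\end{lemma}
\begin{proof}
We have $P(x,y)+P(y,z)-P(x,z)=\langle h(y)-h(z),x-y\rangle$. Hence \eqref{eq:sub} is \eqref{eq:h} with $y$ and $z$ interchanged. For \eqref{eq:super}, let $c=(x+y)/2$ and apply \eqref{eq:h} twice:
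\begin{align*}
\langle h(y)-h(c),x-c\rangle&\le LV(x,c)+LV(c,y)+\delta,\\
\langle h(z)-h(c),y-c\rangle&\le LV(y,c)+LV(c,z)+\delta .
\end{align*}
The left-hand sides add up to $\frac12\langle h(y)-h(z),x-y\rangle$. Put $J=\frac12(d(x)+d(y))-d(c)$. The definition of $V$ gives
\begin{gather*}
V(x,c)+V(y,c)=2J,\qquad V(c,y)=\tfrac12V(x,y)-J,\\
V(c,z)=\tfrac12\bigl(V(x,z)+V(y,z)\bigr)-J .
\end{gather*}
So the right-hand sides add up to $\frac L2(V(x,y)+V(y,z)+V(x,z))+2\delta$. \qed
\end{proof}

In Lemmas~\ref{lem:step}--\ref{lem:block} and Theorems~\ref{th:main} and~\ref{th:mon} the step size satisfies
\begin{equation}\label{eq:eta}
\eta(M+100L)\le1 .
\end{equation}
We use the notation
$$
\alpha=\eta L,\qquad m=\Bigl\lfloor\frac1{16\alpha}\Bigr\rfloor,\qquad q=\frac{1-2\alpha}{1+2\alpha}.
$$
Since $\alpha\le0.01$, we have $m\ge(1-16\alpha)/(16\alpha)\ge0.0525/\alpha$, and
\begin{equation}\label{eq:q}
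q^{-1}\le1+4.1\alpha,\qquad q^{-1/m}\le e^{80\alpha^2}.
\end{equation}
For the iterates of Algorithm~\ref{Alg:MD} put
\begin{gather*}
V_{ij}=V(z_i,z_j),\qquad P_{ij}=P(z_i,z_j),\\
a_k=P_{k,k+1}+LV_{k,k+1}+\delta,\qquad A_{ij}=\sum_{k=i}^{j-1}a_k .
\end{gather*}
The number $a_k$ bounds the error made by one step, in the following sense.

\begin{lemma}\label{lem:step}
For all $u\in X$ and $k\ge0$,
\begin{align}
V(u,z_{k+1})&\le V(u,z_k)+\eta\langle g_\delta(z_k),u-z_k\rangle+\eta a_k,\label{eq:stepA}\\
(1-\alpha)V(u,z_{k+1})&\le V(u,z_k)+\eta P(u,z_{k+1})+\eta\delta .\label{eq:stepB}
\end{align}
Moreover, $0\le V_{k,k+1}\le\eta a_k$.
\end{lemma}
\begin{proof}
The optimality condition for $z_{k+1}$ reads
$$
V(u,z_{k+1})-V(u,z_k)\le\eta\langle g_\delta(z_k),u-z_{k+1}\rangle-V(z_{k+1},z_k).
$$
By \eqref{eq:f} and \eqref{eq:h}, every $v\in X$ satisfies
\begin{align*}
\langle\nabla f(z_k),v-z_{k+1}\rangle&\le f(v)-f(z_{k+1})+MV(z_{k+1},z_k),\\
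\langle h(z_k)-h(z_{k+1}),v-z_{k+1}\rangle&\le LV(v,z_{k+1})+LV(z_{k+1},z_k)+\delta .
\end{align*}
Since $\eta(M+L)\le1$, it follows that
$$
\eta\langle g_\delta(z_k),v-z_{k+1}\rangle-V(z_{k+1},z_k)\le\eta\bigl(P(v,z_{k+1})+LV(v,z_{k+1})+\delta\bigr).
$$
Combined with the optimality condition, this gives \eqref{eq:stepA} for $v=z_k$ and \eqref{eq:stepB} for $v=u$. The last claim is \eqref{eq:stepA} with $u=z_k$. \qed
\end{proof}

The next lemma is the main step. The total error $A_{ij}$ of up to $m$ iterations is comparable with $P_{ij}$, which involves only the two ends of the block.

\begin{lemma}\label{lem:sewing}
Let $0\le i<j$ and $n=j-i\le m$. Then
\begin{align}
V_{ij}&\le\tfrac54\eta nA_{ij},\label{eq:sV}\\
U_{ij}:=P_{ij}+LV_{ij}+\delta&\le(1+4\alpha n)A_{ij},\label{eq:sU}\\
Q_{ij}:=P_{ij}-LV_{ij}-4\delta&\ge(1-8\alpha n)A_{ij}-5n\delta .\label{eq:sQ}
\end{align}
\end{lemma}
\begin{proof}
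We prove the three inequalities together, by induction on $n$. Recall that all $a_k$ are nonnegative. If $n=1$, then $V_{ij}\le\eta a_i$, $U_{ij}=a_i$, and
$$
Q_{ij}=a_i-2LV_{ij}-5\delta\ge(1-2\alpha)a_i-5\delta .
$$

Let $n\ge2$. For $i<k<j$, the induction hypothesis and $4\alpha m\le\frac14$ give $P_{ik}\le U_{ik}\le\frac54A_{ik}$. Also $P_{ii}=0$. Thus $P_{ik}+a_k\le\frac54A_{ij}$ for $i\le k<j$. Summing \eqref{eq:stepA} with $u=z_i$ and using \eqref{eq:P}, we get
$$
V_{ij}\le\eta\sum_{k=i}^{j-1}(P_{ik}+a_k)\le\tfrac54\eta nA_{ij},
$$
which is \eqref{eq:sV}.

Now split the block at $k=i+\lfloor n/2\rfloor$. Both parts have length at most $\lceil n/2\rceil\le2n/3$. Lemma~\ref{lem:triangle} for the points $z_i,z_k,z_j$ says that
$$
U_{ij}\le U_{ik}+U_{kj}+LV_{ij},\qquad Q_{ij}\ge Q_{ik}+Q_{kj}-2LV_{ij}.
$$
By the induction hypothesis, \eqref{eq:sV} and $A_{ik}+A_{kj}=A_{ij}$,
$$
U_{ij}\le\Bigl(1+\bigl(\tfrac83+\tfrac54\bigr)\alpha n\Bigr)A_{ij},\qquad
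Q_{ij}\ge\Bigl(1-\bigl(\tfrac{16}3+\tfrac52\bigr)\alpha n\Bigr)A_{ij}-5n\delta .
$$
Since $\frac83+\frac54<4$ and $\frac{16}3+\frac52<8$, the induction is complete. \qed
\end{proof}

For a fixed $u\in X$ write
$$
W_k=V(u,z_k),\qquad F_k=-P(u,z_k),\qquad G_k=\langle g_\delta(z_k),z_k-u\rangle .
$$
By \eqref{eq:P} and \eqref{eq1},
\begin{equation}\label{eq:GF}
G_k\ge F_k\ge P(z_k,u)-\delta\ge\langle g(u),z_k-u\rangle-2\delta .
\end{equation}

\begin{lemma}\label{lem:block}
Let $u\in X$, $0\le i<j$ and $n=j-i\le m$. Then
\begin{equation}\label{eq:A}
0\le A_{ij}\le2(F_i-F_j)+2L(W_i+W_j)+10n\delta,
\end{equation}
and
\begin{equation}\label{eq:block}
(1-2\alpha)W_j+2\eta F_j+\eta\sum_{k=i}^{j-1}G_k\le(1+2\alpha)W_i+2\eta F_i+10n\eta\delta .
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:super} for the points $u,z_i,z_j$ gives $Q_{ij}\le F_i-F_j+L(W_i+W_j)$. Since $8\alpha n\le\frac12$, inequality \eqref{eq:sQ} gives $Q_{ij}\ge\frac12A_{ij}-5n\delta$. This proves \eqref{eq:A}. Summing \eqref{eq:stepA} yields $W_j+\eta\sum_{k=i}^{j-1}G_k\le W_i+\eta A_{ij}$, and \eqref{eq:block} follows. \qed
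\end{proof}

We can now prove linear convergence.

\begin{theorem}\label{th:main}
Let $\mu>0$, let $\eta$ satisfy \eqref{eq:eta}, and suppose that
$$
\lambda:=\frac{\eta\mu}{(1+2\eta\mu)(1+2\eta L)}-80\eta^2L^2>0 .
$$
Then for every $z_0\in X$ and $N\ge2$, Algorithm~\ref{Alg:MD} satisfies
\begin{equation}\label{eq:main}
V(x_*,z_N)\le(1+9\eta L)\,e^{-\lambda(N-2)}\,V(x_*,z_0)+\frac{23\eta\delta}{\lambda}.
\end{equation}
Every step size
$$
0<\eta\le\eta_*:=\Bigl(M+8\mu+\frac{320L^2}{\mu}\Bigr)^{-1}
$$
is admissible and has $\lambda\ge\eta\mu/2$. In particular, if $\eta=\eta_*$, $V(x_*,z_0)\le R_0^2$ and $0<\varepsilon\le R_0^2$, then $V(x_*,z_N)\le\varepsilon+46\delta/\mu$ for all
$$
N\ge2+2\Bigl(8+\frac M\mu+\frac{320L^2}{\mu^2}\Bigr)\ln\frac{2R_0^2}{\varepsilon}.
$$
\end{theorem}
\begin{proof}
Take $u=x_*$ and put
$$
\Phi_k=W_k+2\eta(F_k+2\delta),\qquad r=\frac{\eta\mu}{(1+2\eta\mu)(1+2\alpha)}<\frac12 .
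$$
By \eqref{eq:GF} and \eqref{VI}, $G_k+2\delta\ge F_k+2\delta\ge0$. By \eqref{eq1}, \eqref{eq2} and \eqref{VI}, also $G_k+2\delta\ge\mu W_k$. Therefore
$$
W_k\le\Phi_k\le(\mu^{-1}+2\eta)(G_k+2\delta),
$$
and so $\eta G_k\ge(1+2\alpha)r\Phi_k-2\eta\delta$. Substitute this in \eqref{eq:block}, add $4\eta\delta$ to both sides, use $W_i\le\Phi_i$ and $W_j\le\Phi_j$, and divide by $1+2\alpha$. For fixed $j$ and all $i\ge0$ with $j-m\le i<j$, we obtain
$$
T_i:=q\Phi_j+\sum_{k=i}^{j-1}(r\Phi_k-12\eta\delta)\le\Phi_i .
$$
Put $T_j=q\Phi_j$. For the same $i$,
$$
T_{i+1}=T_i-r\Phi_i+12\eta\delta\le(1-r)T_i+12\eta\delta .
$$
Iterating this inequality gives
\begin{equation}\label{eq:contr}
q\Phi_j\le(1-r)^{j-i}\Phi_i+12\eta\delta\sum_{l=0}^{j-i-1}(1-r)^l,\qquad1\le j-i\le m .
\end{equation}
Cut the interval $[2,N]$ at $N-m,N-2m,\dots$ and apply \eqref{eq:contr} to each piece:
$$
\Phi_N\le q^{-\lceil(N-2)/m\rceil}(1-r)^{N-2}\Phi_2+12\eta\delta\sum_{l=0}^{N-3}q^{-1-\lfloor l/m\rfloor}(1-r)^l .
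$$
By \eqref{eq:q}, $q^{-1/m}(1-r)\le e^{-\lambda}$. Since $\lambda<\frac12$, we have $1-e^{-\lambda}\ge3\lambda/4$. Hence
\begin{equation}\label{eq:PhiN}
W_N\le\Phi_N\le(1+4.1\alpha)\Bigl(e^{-\lambda(N-2)}\Phi_2+\frac{16\eta\delta}\lambda\Bigr).
\end{equation}

It remains to bound $\Phi_2$. Inequality \eqref{eq:stepB} can be written as
\begin{equation}\label{eq:first}
(1-\alpha)W_{k+1}+\eta(F_{k+1}+2\delta)\le W_k+3\eta\delta .
\end{equation}
In particular, $W_1$ and $W_2$ are at most $(1-\alpha)^{-2}(W_0+6\eta\delta)$. From \eqref{eq:A} with $i=1$, $j=2$ we get $\eta(F_2-F_1)\le\alpha(W_1+W_2)+5\eta\delta$. Adding this to \eqref{eq:first} for $k=0$ and $k=1$ gives
$$
\Phi_2\le W_0+2\alpha(W_1+W_2)+11\eta\delta\le(1+4.2\alpha)W_0+12\eta\delta .
$$
Now \eqref{eq:main} follows from \eqref{eq:PhiN}, because $(1+4.1\alpha)(1+4.2\alpha)\le1+9\alpha$, $12\le6/\lambda$ and $22(1+4.1\alpha)\le23$.

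Finally, let $\eta\le\eta_*$. Since $8\mu+320L^2/\mu\ge2\sqrt{2560}\,L>100L$, condition \eqref{eq:eta} holds. Moreover $\eta\mu\le\frac18$ and $80\eta^2L^2\le\eta\mu/4$, so
$$
\lambda\ge\eta\mu\Bigl(\frac1{1.25\cdot1.02}-\frac14\Bigr)\ge\frac{\eta\mu}2 .
$$
The bound on the number of iterations follows, as $1+9\eta L\le2$. \qed
\end{proof}

\begin{remark}
For $M=0$, the dependence on $L/\mu$ cannot be improved for Mirror Descent. To see this, take the classical example in which $X$ is the unit disc in $\mathbb C$, $d(x)=|x|^2/2$, and $g(x)=\zeta x$ with $|\zeta|=L$ and $\operatorname{Re}\zeta=\mu/2$. Conditions \eqref{eq1}--\eqref{eq3} hold with $\delta=0$, the solution is $0$, and
$$
|z_{k+1}|^2=\min\bigl\{1,(1-\eta\mu+\eta^2L^2)|z_k|^2\bigr\}.
$$
So convergence fails for $\eta\ge\mu/L^2$, and the leading term $\eta\mu$ of $\lambda$ is exact as $\eta\to0$. Even with varying step sizes, $V(x_*,z_N)\ge(1-\mu^2/(4L^2))^NV(x_*,z_0)$.

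Thus the extra step of Mirror Prox gains the same factor $L/\mu$ over the whole relative class as it does in Euclidean space. If $L^2\le\mu M$, the bound of Theorem~\ref{th:main} has the same order as the bound $O((1+(M+L)/\mu)\ln(1/\varepsilon))$ that follows from \cite{CST}. We have not tried to optimize the absolute constants.
\end{remark}

Lemma~\ref{lem:block} holds for every $u\in X$, so it also applies when $\mu=0$. Given $N\ge2$, put
$$
\pi_0=1,\qquad\pi_k=q^{\lfloor(k-1)/m\rfloor}\quad(1\le k<N),\qquad\pi_N=0,
$$
and define positive weights and a weighted average by
$$
\omega_k=2\pi_{k-1}-\pi_k,\qquad S_N=\sum_{k=1}^N\omega_k,\qquad\hat z_N=\frac1{S_N}\sum_{k=1}^N\omega_kz_k .
$$

\begin{theorem}\label{th:mon}
Let $\mu\ge0$ and $\eta=(M+100L+9L\sqrt N)^{-1}$. Then for all $u\in X$,
$$
\langle g(u),\hat z_N-u\rangle\le6\Bigl(\frac{M+100L}N+\frac{9L}{\sqrt N}\Bigr)V(u,z_0)+12\delta .
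$$
\end{theorem}
\begin{proof}
Since $G_k\ge F_k$, inequality \eqref{eq:block} implies
$$
\eta\sum_{k=i}^{j-1}(2F_{k+1}-F_k-10\delta)\le(1+2\alpha)(W_i-qW_j).
$$
For each integer $p\ge0$ with $1+pm<N$, take $i=1+pm$ and $j=\min\{i+m,N\}$, and multiply by $q^p$. On summing, the right-hand sides telescope:
$$
\eta\sum_{k=1}^{N-1}\pi_k(2F_{k+1}-F_k-10\delta)\le(1+2\alpha)W_1 .
$$
By \eqref{eq:stepB}, $2\eta F_1\le2W_0-2(1-\alpha)W_1+2\eta\delta$. Add the last two inequalities. As $1+2\alpha\le2(1-\alpha)$ and $S_N=2+\sum_{k=1}^{N-1}\pi_k$, the result is
$$
\eta\sum_{k=1}^N\omega_kF_k\le2W_0+10\eta\delta S_N .
$$
By \eqref{eq:GF}, it follows that $\langle g(u),\hat z_N-u\rangle\le2W_0/(\eta S_N)+12\delta$. Finally, $80\alpha^2N\le1$, so \eqref{eq:q} gives $S_N\ge N/e>N/3$. \qed
\end{proof}

For Mirror Prox with $\delta=0$, the sequence $V(x_*,z_k)$ is nonincreasing; see \cite[Lemma~1]{Titov} and \cite[Lemma~2]{STMA}. For Mirror Descent with $\delta=0$ and $\eta\le\eta_*$, Theorem~\ref{th:main} started from $z_k$ gives
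\begin{equation}\label{eq:delay}
V(x_*,z_{k+n})\le V(x_*,z_k)\quad\text{whenever}\quad n\ge2+18L/\mu .
\end{equation}
The last theorem shows that such a delay does occur. Its prox-function is the planar case of Sherman's area-convex regularizer \cite{Sherman}, whose relative Lipschitzness along the iterates of Mirror Prox was studied in \cite{CST}.

\begin{theorem}\label{th:ex}
Let $\mu,\eta\in(0,1]$ and $t_0=\eta/14$. On $X=[0,1]\times[t_0,1]$ put
$$
d(s,t)=ts^2+5(t\ln t-t),\qquad g(s,t)=\mu\nabla d(s,t)+(1-t,\,s).
$$
Then $d$ is $1$-strongly convex in a suitable norm, $g_\delta=g$ satisfies \eqref{eq1}--\eqref{eq3} with $L=4$ and $\delta=0$, and $g$ vanishes at $x_*=(0,1)$. Algorithm~\ref{Alg:MD} with step size $\eta$ and $z_0=(1,t_0)$ satisfies
$$
V(x_*,z_k)>V(x_*,z_0)\qquad\text{for all}\quad1\le k\le\frac1{10\mu\ln(14/\eta)} .
$$
\end{theorem}
\begin{proof}
We have $\nabla d(s,t)=(2ts,\,s^2+5\ln t)$, so $g(x_*)=0$. The second derivative of $d$ in the direction $(\sigma,\tau)$ is
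$$
2t\sigma^2+4s\sigma\tau+5\tau^2/t\ge t\sigma^2+\tau^2/t .
$$
Hence $d$ is $1$-strongly convex in the norm $(t_0\sigma^2+\tau^2)^{1/2}$. Taylor's formula with integral remainder also gives
\begin{align}
V\bigl((s',t'),(s,t)\bigr)&\ge\Bigl(\frac t3+\frac{t'}6\Bigr)(s'-s)^2+t'\ln\frac{t'}t-t'+t\notag\\
&\ge\frac{t+t'}6(s'-s)^2+\bigl(\sqrt{t'}-\sqrt t\bigr)^2 .\label{eq:Vlow}
\end{align}

The linear part $B(\sigma,\tau)=(-\tau,\sigma)$ of the map $(s,t)\mapsto(1-t,s)$ is skew-symmetric, so \eqref{eq2} holds. To check \eqref{eq3}, let $z=(s,t)$, $y-z=(\sigma_1,\tau_1)$ and $x-z=(\sigma_2,\tau_2)$. Put $\rho_l=|\sqrt{t+\tau_l}-\sqrt t|$ for $l=1,2$. Then $|\tau_l|\le\rho_l^2+2\rho_l\sqrt t$ and $|\sigma_l|\le1$, so
$$
|\tau_1\sigma_2|\le\rho_1^2+2\rho_1\sqrt t\,|\sigma_2|\le3\rho_1^2+t\sigma_2^2/2 .
$$
The same holds with the indices interchanged. By \eqref{eq:Vlow},
$$
\langle B(y-z),x-z\rangle\le|\tau_1\sigma_2|+|\tau_2\sigma_1|\le3V(x,z)+3V(z,y).
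$$
Also $\langle\nabla d(y)-\nabla d(z),x-z\rangle=V(x,z)+V(z,y)-V(x,y)$. Thus \eqref{eq3} holds with the constant $3+\mu\le4$.

We now compute the iterates. Put $\ell=\ln(1/t_0)$ and $b=5\ell-1>0$. The point $z_{k+1}$ minimizes $d(x)-\langle\theta,x\rangle$ over $X$, where $\theta=\nabla d(z_k)-\eta g(z_k)$. If $\theta_1\le0$ and $-5\ell\le\theta_2\le0$, the optimality condition shows that the minimizer is $(0,e^{\theta_2/5})$. At $z_0$,
$$
\theta_1=2(1-\eta\mu)t_0-\eta(1-t_0)<0,\qquad\theta_2=-(1-\eta\mu)b-\eta\in[-5\ell,0].
$$
At a point $(0,t)\in X$,
$$
\theta_1=-\eta(1-t)\le0,\qquad\theta_2=5(1-\eta\mu)\ln t\in[-5\ell,0].
$$
Hence $z_k=(0,t_k)$ for all $k\ge1$, where
$$
-5\ln t_k=(1-\eta\mu)^{k-1}\bigl((1-\eta\mu)b+\eta\bigr)\ge(1-k\eta\mu)(b+\eta)\ge b+\eta-5k\eta\mu\ell .
$$
A direct calculation gives $V(x_*,(s,t))=-5+5t+2ts^2-s^2-5\ln t$. In particular, $V(x_*,z_0)=-5+\eta/2+b$. Therefore
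$$
V(x_*,z_k)-V(x_*,z_0)>\eta\bigl(\tfrac12-5k\mu\ell\bigr),
$$
and the right-hand side is nonnegative for $k\le1/(10\mu\ell)$. \qed
\end{proof}

\begin{remark}
For $\eta=\eta_*$ and $\mu\to0$, the distance in Theorem~\ref{th:ex} stays above its initial value for $\Omega\bigl((L/\mu)/\ln(L/\mu)\bigr)$ iterations. So the delay in \eqref{eq:delay} is sharp up to a logarithmic factor.

The example also separates Theorem~\ref{th:main} from \cite{BC}. For a variational inequality on $X$ and a fixed prox-function, condition (1.1) of \cite{BC} with constant $K$ implies
$$
\langle g(y)-g(x_*),x_*-x\rangle\le KV(x,y)\quad\forall x,y\in X,
$$
and the step sizes allowed there are at most $1/K$. If $g(x_*)=0$, this inequality and the optimality condition for $z_1$ give $V(x_*,z_1)\le V(x_*,z_0)$ for every such step size. Now take $\mu\le1/27$ and $\eta=14e^{-1/(10\mu)}\le1$ in Theorem~\ref{th:ex}. The first step increases the distance, so for the resulting problem $1/K<14e^{-1/(10\mu)}$. On the same problem, Theorem~\ref{th:main} allows the step size $\eta_*\ge\mu/5128$ and gives accuracy $\varepsilon$ in $O(\mu^{-2}\ln(2R_0^2/\varepsilon))$ iterations.
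\end{remark}

\end{document}
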